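# APPROXIMATE SOLUTIONS OF EXTENDED-VALUED VARIATIONAL PROBLEMS WITHOUT UNIFORM CONVEXITY: A SHARP CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strictly convex extended-valued integrands $f$ with an interior turnpike $\bar x$, Zaslavski proved that approximate solutions on long intervals initially follow the overtaking optimal function, uniformly over initial states of bounded cost. He also assumed a uniform convexity condition. We determine when this condition can be omitted. Consider all such integrands with domain $X\times R^n$ and $f(\bar x,y)=O(\Phi(|y|))$, where $X$ is a convex body and $\Phi$ is convex with $\Phi(0)=0$, $\Phi(r)\ge r^2$. The condition is superfluous for this class if and only if $X$ is polyhedral at each of its nonextreme points or $\int_1^\infty r^{-2}\log\Phi(r)\,dr<\infty$. Otherwise the conclusion can fail even for exact solutions. For general domains the condition is superfluous exactly when $n\le2$. We also obtain sharp bounds for the dimension of the failure and for the order of its duration.

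**Mathematics Subject Classification.** 49J99, 49K40, 52A20.

**Keywords and phrases.** Logarithmic integral, overtaking optimal function, state constraint, strict convexity, turnpike property.

## 1. Introduction

This paper concerns the problem

$$\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=z, \tag{P}$$

over absolutely continuous (a.c.) functions $v:[0,T]\to R^n$. The integrand $f:R^n\times R^n\to R^1\cup\{\infty\}$ is lower semicontinuous and strictly convex, and $T$ is large.

Turnpike theory, which originated in mathematical economics (see [6] and the survey [13]), shows that nearly optimal functions spend most of their time near the minimizer $\bar x$ of $f(\cdot,0)$. For extended-valued integrands this was proved by Zaslavski [14]. In [15] he described the two remaining parts of such a function (see also [16]). Near $t=0$ it is close to the overtaking optimal function $Y^z$ starting at $z$. Near $t=T$ it is close to $\Lambda(T-t)$, where $\Lambda$ depends only on $f$. The horizon and accuracy required are the same for all initial states in a set $X_M$ of states with cost at most $M$.

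Besides strict convexity, [15] assumes a uniform convexity condition (A2), which is the main tool at the left end point. It holds if $f$ is continuous on its domain, but a lower semicontinuous convex function need not be continuous at the boundary of its domain. Later work gives finer conclusions in other settings. These include expansions of the value for dissipative problems [1], computation of entry and leaving arcs [2], and exponential estimates for smooth strongly convex costs [12]. We know of no earlier result deciding whether (A2) is needed.

We show that (A2) can be omitted in two situations. The first is geometric: the set of initial states of finite cost is polyhedral at each of its nonextreme points. This covers polytopes, strictly convex bodies and every problem with $n\le 2$. The second is the growth condition

$$\int_1^\infty \frac{\log^+\sup_{|y|\le r}f(\bar x,y)}{r^2}\,dr<\infty. \tag{1.1}$$

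It involves $f$ only at the turnpike, although the difficulty arises at the boundary of the state set. The integral is the one familiar from the theory of quasianalytic classes [8].

Our main result is that, in terms of the state set and the growth, there is no third situation. If a convex body and a growth rate violate both conditions, we construct an integrand for which even the exact solutions of (P) do not approach $Y^z$ uniformly in $z\in X_M$. For instance, for a circular cylinder in $R^3$ and growth $\exp(r/\log^p r)$, condition (A2) can be omitted if and only if $p>1$.

The geometric condition comes from the theorem of Gale, Klee and Rockafellar [7] on convex functions on polytopes. Ernst [5] proved a pointwise converse of that theorem, and Lemma 6.1 is a variant of his result. Discontinuous value functions in convex discrete-time models appear in Dutta and Mitra [4]. Condition (1.1) plays the role of an inward pointing condition in the sense of Soner [11], and the proof of its necessity uses Osgood's uniqueness argument [9].

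## 2. Preliminaries

An integrand $f$ is called *admissible* if it satisfies the assumptions of [15], Section 2. That is, $f$ is convex and lower semicontinuous, $\mathrm{dom}(f)=\{f<\infty\}$ is closed, $f$ is strictly convex on $\mathrm{dom}(f)$,

$$f(x,y)\ge\max\{\psi(|x|),\psi(|y|)|y|\}-c_0 \tag{2.1}$$

with a constant $c_0$ and an increasing unbounded $\psi:[0,\infty)\to[0,\infty)$, and:

**(A1)** $f(\cdot,0)$ has a minimizer $\bar x$ such that $(\bar x,0)$ is interior to $\mathrm{dom}(f)$.

The additional assumption of [15], which we do not make, is the following.

**(A2)** For each bounded $D\subset\mathrm{dom}(f)$ and each $\epsilon>0$, the quantity $f(Z_1)+f(Z_2)-2f((Z_1+Z_2)/2)$ has a positive lower bound over all $Z_i=(x_i,y_i)\in D$ with $|x_1-x_2|\ge\epsilon$.

Throughout, $f$ is admissible and normalized so that $\bar x=0$ and $f(0,0)=0$. Write $I^f(0,T,v)$ for the integral in (P) and $\sigma(f,T,z)$ for its infimum. A *$\delta$-solution* of (P) is an a.c. function $v$ with $v(0)=z$ and $I^f(0,T,v)\le\sigma(f,T,z)+\delta$.

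Let $X_M$ consist of those $z$ with $|z|\le M$ from which there starts an a.c. function $v$ satisfying $I^f(0,T,v)\le M$ for all $T>0$. Put $X_*=\bigcup_{M>0}X_M$.

The next result does not require (A2). It is proved in [14] and restated in [15], Propositions 2.2, 2.3 and 4.2.

**Proposition 2.1.**

1. *For each a.c. function $v$ on $[0,\infty)$, either $I^f(0,T,v)\to\infty$ as $T\to\infty$, or $I^f(0,T,v)$ is bounded and $v(t)\to0$.*
2. *If $|v(0)|\le K$ and $I^f(0,T,v)\le K$, then $\sup_{[0,T]}|v|$ is bounded by a constant depending only on $f$ and $K$.*

By (A1) there is $l\in R^n$ such that

$$L(x,y):=f(x,y)-\langle l,y\rangle\ge0 .$$

The function $L$ is continuous near the origin. It vanishes only at the origin and is convex and lower semicontinuous, so

$$\mu(\epsilon):=\inf\{L(x,y):|x|\ge\epsilon\}>0\quad\text{for each }\epsilon>0. \tag{2.2}$$

For a.c. functions on $[0,\infty)$ put

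$$J(u)=\int_0^\infty L(u,u')\,dt,\qquad \bar J(w)=\int_0^\infty L(w,-w')\,dt+\langle l,w(0)\rangle .$$

**Proposition 2.2.**

1. *Each set $\{J\le K\}$ is uniformly bounded and uniformly equicontinuous. Every sequence in it has a subsequence converging locally uniformly to an a.c. function, and $\int_0^S L$ is lower semicontinuous along this subsequence for each $S\le\infty$.*
2. *$\sup|u|\to0$ as $J(u)\to0$. In particular, $J(u)<\infty$ implies $u(t)\to0$.*

*The same is true for the integrand $L(x,-y)$.*

*Proof.* Equicontinuity follows from the superlinear growth in (2.1). Together with (2.2), it gives the uniform bound and assertion 2. The rest is Tonelli's theorem ([3], Chap. 10). □

Define

$$V(z)=\inf\{J(u):u(0)=z\},\qquad U(z,\delta)=\{u:\ u(0)=z,\ J(u)\le V(z)+\delta\}.$$

If $u(t)\to0$, then $I^f(0,T,u)\to J(u)-\langle l,u(0)\rangle$. Hence Propositions 2.1 and 2.2 give

$$\mathrm{dom}(V)=X_*,\qquad V\le(1+|l|)M\ \text{ on }X_M. \tag{2.3}$$

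For $z\in X_*$ the infimum is attained by a unique function $Y^z$. By Proposition 2.1, this is the overtaking optimal function of [15].

The function $V$ is finite near $0$, vanishes only at $0$, and has compact sublevel sets. It is strictly convex on $X_*$, because minimizers with different initial states differ on an interval.

The functional $\bar J$ has a unique minimizer $\Lambda$, which is the function $\Lambda^{(x_*)}$ of [15]. Its existence without (A2) is included in the proof of Lemma 4.1.

A convex set $X$ is *polyhedral at* $x\in X$ if some polytope contained in $X$ is a neighborhood of $x$ relative to $X$. A finite convex function on a polytope is upper semicontinuous ([7]; [10], Thm. 10.2). Consequently,

$$V|_{X_*}\text{ is continuous at each point where }X_*\text{ is polyhedral.} \tag{2.4}$$

For a convex set $X$ with $0$ in its interior, let $d(X)$ be the largest dimension of a Euclidean disc contained in $X$ whose center is a point where $X$ is not polyhedral. Put $d(X)=0$ if there is no such point. Thus $d(X)=0$ means that $X$ is polyhedral at all its nonextreme points. We always have

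$$d(X)\le\max\{n-2,0\}. \tag{2.5}$$

Indeed, suppose a boundary point $x$ is the center of an $(n-1)$-dimensional disc $D\subset X$. A supporting hyperplane at $x$ contains $D$, and $\mathrm{conv}(D\cup\{0\})$ contains all points of the supporting half-space near $x$. So $X$ is polyhedral at $x$. For $n\ge3$, equality holds in (2.5) for the product of a planar disc and a cube.

Finally, let $\Psi$ be an increasing homeomorphism of $[0,\infty)$. Then

$$\int_1^\infty\frac{\log^+\Psi(r)}{r^2}\,dr,\qquad \sum_{j=0}^\infty\frac1{\Psi^{-1}(e^j)},\qquad \int_0^1\frac{d\theta}{\theta\,\Psi^{-1}(1/\theta)} \tag{2.6}$$

are all finite or all infinite. Indeed, the last integral equals $\int_0^\infty ds/\Psi^{-1}(e^s)$, which equals $\int_0^\infty r^{-2}\log^+\Psi(r)\,dr$ by Fubini's theorem.

## 3. Main results

Theorem 3.2 of [15] says that (A2) implies the following property.

**(E)** For all $M,\epsilon,S>0$ there are $\delta>0$ and $T_0>S$ such that, if $T\ge T_0$ and $z\in X_M$, then every $\delta$-solution $v$ of (P) satisfies $|v-Y^z|\le\epsilon$ on $[0,S]$.

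Let **(E₀)** be the weaker property in which only exact solutions are considered. Our first theorem describes what remains true without (A2). It is proved in Section 5.

**Theorem 3.1.** *Let $f$ be admissible. There is $c>0$ such that for all $M,\epsilon>0$ there are $\delta,T_0>0$ with the following properties. Let $T\ge T_0$ and $z\in X_M$, let $v$ be a $\delta$-solution of* (P), *and put*

$$\Delta(t)=v(t)-Y^z(t)-\Lambda(T-t).$$

1. *$|\Delta(t)|\le\epsilon$ whenever $cM\le t\le T$.*
2. *For each $t\in[0,T]$, the vector $\Delta(t)$ lies within $\epsilon$ of a linear subspace of dimension $d(X_*)$. This subspace may depend on $z$ and $t$, but not on $v$ or $T$.*
3. *If $d(X_*)=0$ or* (1.1) *holds, then $|\Delta(t)|\le\epsilon$ for all $t\in[0,T]$.*

*In particular,* (E) *holds in the cases of assertion 3, and therefore whenever $n\le2$.*

Now let $X\subset R^n$ be a compact convex set with $0$ in its interior. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex, with $\Phi(0)=0$ and $\Phi(r)\ge r^2$. Denote by $\mathcal F(X,\Phi)$ the class of normalized admissible integrands such that

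$$\mathrm{dom}(f)=X\times R^n,\qquad f(0,y)=O(\Phi(|y|))\ \text{ as }|y|\to\infty .$$

For these integrands $X_*=X$, since by convexity the straight path from any $z\in X$ to $0$ has finite cost. The next two theorems are proved in Section 7.

**Theorem 3.2.** *Assume that $d=d(X)\ge1$ and $\int_1^\infty r^{-2}\log\Phi(r)\,dr=\infty$. Then there are $f\in\mathcal F(X,\Phi)$ and $\rho,C>0$ with the following property. For each integer $m\ge1$ there are sequences $z_k\in X_{Cm}$ and $\delta_k\to0$ such that, for every $T\ge m+1$ and every $t\in[1,m]$:*

1. *the exact solutions $v_{k,T}$ of* (P) *with $z=z_k$ satisfy*
$$\lim_{k\to\infty}|v_{k,T}(t)-Y^{z_k}(t)|=\rho;$$
2. *for each $k$, the set of values at time $t$ of the $\delta_k$-solutions starting at $z_k$ contains a $d$-dimensional disc of radius $\rho$.*

Thus in Theorem 3.1 the time $cM$ cannot be replaced by $o(M)$, and the dimension $d(X_*)$ cannot be lowered.

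**Theorem 3.3.** *For $X$ and $\Phi$ as in the definition of $\mathcal F(X,\Phi)$, the following are equivalent.*

1. *Every $f\in\mathcal F(X,\Phi)$ has property* (E).
2. *Every $f\in\mathcal F(X,\Phi)$ has property* (E₀).
3. *$X$ is polyhedral at each of its nonextreme points, or $\int_1^\infty r^{-2}\log\Phi(r)\,dr<\infty$.*

**Remark 3.1.** By [15], the integrand in Theorem 3.2 must be discontinuous on its domain. What fails is the uniformity in $z$. For one fixed $z\in X_*$, the estimate in assertion 3 of Theorem 3.1 holds for every admissible $f$, with $\delta$ and $T_0$ depending on $z$. To see this, apply to $u_k$ the argument given for $w_k$ in Lemma 4.1.

## 4. Auxiliary results for the proof of Theorem 3.1

The first lemma separates the two ends of the interval. Its treatment of the right end follows the idea of [15], Section 7.

**Lemma 4.1.** *Let $z_k\in X_M$, $T_k\to\infty$ and $\delta_k\to0$. Let $v_k$ be a $\delta_k$-solution on $[0,T_k]$ starting at $z_k$. Then there are $\delta_k'\to0$ and $u_k\in U(z_k,\delta_k')$ such that*

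$$\sup_{0\le t\le T_k}|v_k(t)-u_k(t)-\Lambda(T_k-t)|\to0 .$$

*Proof.* By Proposition 2.1 the functions $v_k$ are uniformly bounded. Hence the integrals $\int_0^{T_k}L(v_k,v_k')\,dt$ are bounded. By (2.2) and (2.3) there are $s_k\in[T_k/3,2T_k/3]$ and $t_k\in[0,T_k/3]$ with $v_k(s_k)\to0$ and $Y^{z_k}(t_k)\to0$.

Put $u_k=v_k$ on $[0,s_k]$ and $w_k(t)=v_k(T_k-t)$ on $[0,T_k-s_k]$. Continue each of these functions affinely to $0$ in unit time, and by $0$ afterwards. Then

$$\sup_{0\le t\le T_k}|v_k(t)-u_k(t)-w_k(T_k-t)|\le|v_k(s_k)|\to0, \tag{4.1}$$

$$J(u_k)+\bar J(w_k)=I^f(0,T_k,v_k)+\langle l,z_k\rangle+o(1). \tag{4.2}$$

Fix $w$ with $\bar J(w)<\infty$. Form a competitor which equals $Y^{z_k}$ on $[0,t_k]$, vanishes on $[t_k+1,2T_k/3-1]$, equals $w(T_k-t)$ on $[2T_k/3,T_k]$, and is affine on the two remaining intervals. It shows that

$$\sigma(f,T_k,z_k)+\langle l,z_k\rangle\le V(z_k)+\bar J(w)+o(1).$$

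Since $w$ is arbitrary, (4.2) yields

$$\limsup_k\,[J(u_k)-V(z_k)+\bar J(w_k)]\le\inf\bar J .$$

The numbers $\bar J(w_k)$ are bounded below, because the points $w_k(0)$ are bounded. Therefore $\inf\bar J$ is finite, $J(u_k)-V(z_k)\to0$ and $\bar J(w_k)\to\inf\bar J$.

By Proposition 2.2 and strict convexity, $\bar J$ has a unique minimizer $\Lambda$, and $w_k\to\Lambda$ locally uniformly. The full integrals converge. So lower semicontinuity on $[0,S]$ gives

$$\limsup_k\int_S^\infty L(w_k,-w_k')\,dt\le\int_S^\infty L(\Lambda,-\Lambda')\,dt .$$

The right side tends to $0$ as $S\to\infty$. By assertion 2 of Proposition 2.2, $w_k\to\Lambda$ uniformly on $[0,\infty)$. The lemma now follows from (4.1). □

**Lemma 4.2.** *Let $z\in X_*$, let $u_0,\dots,u_q\in U(z,\delta)$, and let $\bar u$ be their arithmetic mean. Then for all $t\ge0$,*

$$\frac1{q+1}\sum_{i=0}^qV(u_i(t))\le V(\bar u(t))+\delta .$$

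*Proof.* For each $i$,

$$\int_0^tL(u_i,u_i')+V(u_i(t))\le V(z)+\delta\le\int_0^tL(\bar u,\bar u')+V(\bar u(t))+\delta .$$

Average over $i$ and use the convexity of $L$. □

**Lemma 4.3.** *Let $M,K,t_0>0$ and let $Q$ be a compact subset of the interior of $X_*$. Suppose that from each $z\in X_M$ there starts a function $\omega$ with $J(\omega)\le K$ and $\omega(t)\in Q$ for all $t\ge t_0$. Then for each $\epsilon>0$ there is $\delta>0$ such that*

$$|u(t)-Y^z(t)|\le\epsilon\quad\text{for all }z\in X_M,\ u\in U(z,\delta),\ t\ge t_0 .$$

*Proof.* Otherwise there are $z_k\in X_M$, $t_k\ge t_0$ and $u_k\in U(z_k,1/k)$ such that, along a subsequence,

$$u_k(t_k)\to p,\qquad Y^{z_k}(t_k)\to p'\ne p,\qquad \omega_k(t_k)\to q\in Q .$$

Here $\omega_k$ is the function associated with $z_k$. The points $p,p'$ belong to $X_*$, since the sublevel sets of $V$ are compact.

Fix $\lambda\in(0,1)$. The functions $(1-\lambda)u_k+\lambda\omega_k$ and $(1-\lambda)Y^{z_k}+\lambda\omega_k$ belong to $U(z_k,1/k+\lambda K)$. Their values at $t_k$ tend to

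$$p_\lambda=(1-\lambda)p+\lambda q,\qquad p'_\lambda=(1-\lambda)p'+\lambda q .$$

These points and their midpoint are interior to $X_*$, where $V$ is continuous. Lemma 4.2 gives

$$\frac{V(p_\lambda)+V(p'_\lambda)}2\le V\Big(\frac{p_\lambda+p'_\lambda}2\Big)+\lambda K\le(1-\lambda)V\Big(\frac{p+p'}2\Big)+\lambda V(q)+\lambda K .$$

Let $\lambda\to0$. By lower semicontinuity, $V(p)+V(p')\le2V((p+p')/2)$, contrary to strict convexity. □

## 5. Proof of Theorem 3.1

By Lemma 4.1, it suffices to prove the three assertions on $[0,\infty)$ with $\Delta$ replaced by $u-Y^z$, where $u\in U(z,\delta)$. Put $K=(1+|l|)M$.

*Assertion 1.* Choose $\eta>0$ so that $Q=\{V\le\eta\}$ lies in the interior of $X_*$. Choose $r>0$ so that $Q$ contains the ball $\{|x|\le r\}$, and put $c=2(1+|l|)/\mu(r)$.

By (2.2) and (2.3), for $z\in X_M$ the function $Y^z$ visits this ball before time $cM$. It then remains in $Q$, because $V(Y^z(t))$ is nonincreasing. Apply Lemma 4.3 with $\omega=Y^z$ and $t_0=cM$.

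*Assertion 2.* Put $d=d(X_*)$. If the assertion fails, there are $z_k\in X_M$ and $t_k\ge0$ such that the set

$$\{u(t_k)-Y^{z_k}(t_k):u\in U(z_k,1/k)\}$$

is not within $\epsilon$ of any $d$-dimensional subspace. Put $u_{k,0}=Y^{z_k}$. Choose successively $u_{k,1},\dots,u_{k,d+1}\in U(z_k,1/k)$ so that each vector $u_{k,i}(t_k)-u_{k,0}(t_k)$ has distance greater than $\epsilon$ from the span of the preceding ones.

Along a subsequence $u_{k,i}(t_k)\to p_i\in X_*$, and the points $p_0,\dots,p_{d+1}$ are affinely independent. Their barycenter $\bar p$ is the center of a $(d+1)$-dimensional disc in $X_*$. Hence $X_*$ is polyhedral at $\bar p$. Lemma 4.2, (2.4) and lower semicontinuity give

$$\frac1{d+2}\sum_iV(p_i)\le V(\bar p),$$

contrary to strict convexity.

*Assertion 3.* The case $d(X_*)=0$ is contained in assertion 2. Assume (1.1) and put $\Psi(r)=\max_{|y|\le r}L(0,y)$. This function is finite and convex, and it vanishes only at $0$. So it is an increasing homeomorphism of $[0,\infty)$. By (1.1), the quantities (2.6) are finite.

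Let $R>0$ bound $|Y^z(t)|$ for all $z\in X_M$ and $t\ge0$, and put

$$r_j=R^{-1}\Psi^{-1}(e^j),\qquad \tau_j=\sum_{i\ge j}1/r_i\qquad(j\ge0).$$

Define $\theta(0)=0$, $\theta=1$ on $[\tau_0,\infty)$, and

$$\theta(t)=\exp(-j-r_j(\tau_j-t))\quad\text{on }[\tau_{j+1},\tau_j].$$

Then $\theta$ is a.c., nondecreasing and positive on $(0,\infty)$. Moreover, $\theta\,\Psi(R\theta'/\theta)\le1$ almost everywhere on $[0,\tau_0]$, and this expression vanishes after $\tau_0$.

For $Y=Y^z$ put $\omega=(1-\theta)Y$. Then $\omega(0)=z$ and

$$(\omega,\omega')=(1-\theta)\,(Y,Y')+\theta\,\big(0,-(\theta'/\theta)Y\big).$$

By convexity, $J(\omega)\le K+\tau_0$. For any $t_0>0$ and all $t\ge t_0$, the point $\omega(t)$ lies in $(1-\theta(t_0))\{V\le K\}$. This is a compact subset of the interior of $X_*$, so Lemma 4.3 gives the estimate on $[t_0,\infty)$. If $t_0$ is small enough, the estimate on $[0,t_0]$ follows from equicontinuity.

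Finally, assertion 3 implies (E) because $\Lambda(t)\to0$. By (2.5) it applies when $n\le2$. □

## 6. Auxiliary results for the proof of Theorem 3.2

In this section and the next we assume the hypotheses of Theorem 3.2. We shall modify a simple integrand on infinitely many thin caps of $X$. Inside each cap, one group of coordinates is forced to travel slowly along a short circular arc, while the cost is almost independent of the amplitude of the other coordinates.

Fix a point $x_0$ at which $X$ is not polyhedral and which is the center of a $d$-dimensional disc in $X$. Let $E$ be the linear subspace parallel to this disc.

**Lemma 6.1.** *There are affine functions $\ell_k$, constant along $E$, and points $x_k\in X$ with $x_k\to x_0$, such that*

$$\ell_k(x_0)=0,\qquad \ell_k(x_k)\to1,\qquad \limsup_k\ell_k(x)\le0\ \text{ for every }x\in X .$$

*Proof.* Put $Z=X-x_0$. We first find vectors $p_k$ and points $y_k\in Z$ such that

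$$y_k\to0,\qquad\langle p_k,y_k\rangle=1,\qquad\sup_k\langle p_k,y\rangle<\infty\ \text{ for each }y\in Z. \tag{6.1}$$

If there are $y_k\in Z$ with $y_k\to0$ and $2y_k\notin Z$, separate $2y_k$ from $Z$. After normalization this gives $\langle p_k,y_k\rangle=1$ and $\langle p_k,\cdot\rangle\le2$ on $Z$.

Otherwise $Z$ coincides near $0$ with the cone it generates. This cone is then closed, and it is not polyhedral. It is the sum of its lineality space and a pointed cone, whose compact base $D$ has infinitely many extreme points. Choose extreme points $e_k$ with pairwise disjoint relatively open neighborhoods $N_k\subset D$.

The point $e_k$ lies outside the compact set $\mathrm{conv}(D\setminus N_k)$. Hence there is $p_k$, orthogonal to the lineality space, with $\langle p_k,e_k\rangle=k$ and $\langle p_k,\cdot\rangle\le0$ on $D\setminus N_k$. At each point of $Z$ at most one of these functionals is positive. So (6.1) holds with $y_k=e_k/k$ for large $k$.

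Next pass to a subsequence along which $\langle p_k,y\rangle$ converges in $[-\infty,\infty]$ for every $y\in R^n$. This is possible by induction on the dimension. It is clear for a bounded sequence. If $|p_k|\to\infty$ and $p_k/|p_k|\to p$, the limit exists outside $p^\perp$, and the induction hypothesis applies on $p^\perp$.

The limit is finite and linear on a subspace. Represent it there by a vector $p_\infty$, and replace $p_k$ by $p_k-p_\infty$. Now each limit on $Z$ is $0$ or $-\infty$, and $\langle p_k,y_k\rangle\to1$. Since $Z$ contains a neighborhood of $0$ in $E$, the projections of $p_k$ onto $E$ tend to $0$. Subtracting them changes none of these limits. Take $\ell_k(x)=\langle p_k,x-x_0\rangle$ and $x_k=x_0+y_k$. □

We now choose coordinates. Let $a(x)$ be the orthogonal projection of $x$ onto $E^\perp$. By (2.5), $\dim E^\perp\ge2$. We have $a_0:=a(x_0)\ne0$, since otherwise $(1+\eta)x_0\in X$ for small $\eta>0$ and $x_0$ would be an interior point. Put

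$$b(x)=\rho^{-1}\Big(x-a(x)-\frac{\langle a(x),a_0\rangle}{|a_0|^2}(x_0-a_0)\Big)\in E\cong R^d .$$

We write states as $(a,b)$ and velocities as $(a',b')$. Then $x_0=(a_0,0)$, and the Euclidean distance between $(a,b)$ and $(a,\tilde b)$ is $\rho|b-\tilde b|$.

Let $B$ be the closed unit ball of $R^d$. Fix $\rho>0$ so small that $\{a_0\}\times4B\subset X$ and $\{0\}\times B\subset\mathrm{int}\,X$. We regard $\ell_k$ as a function of $a$.

Put $\tilde a_k=(a(x_k)+a_0)/2$. For large $k$, convexity gives $\{\tilde a_k\}\times B\subset X$, and $\ell_k(\tilde a_k)\to1/2$. Moving $\tilde a_k$ slightly towards $0$, we obtain points $a_k\to a_0$ with

$$\ell_k(a_k)>1/4,\qquad\{a_k\}\times B\subset\mathrm{int}\,X .$$

Choose closed cubes $O_k\subset E^\perp$ centered at $a_k$, with diameters tending to $0$, such that $O_k\times B\subset X$. Put $\Gamma_k=\mathrm{conv}(O_k\cup\{0\})$. After passing to a subsequence and relabeling,

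$$\Gamma_k\times B\subset X,\qquad \ell_j\le1/4\ \text{ on }\Gamma_k\ \text{ whenever }j\ne k. \tag{6.2}$$

Indeed, $\ell_j(0)\le1/4$ for all large $j$. For fixed $k$ and large $j$, apply Lemma 6.1 at the vertices of $\Gamma_k\times\{0\}$. For fixed $j$ and large $k$, use $\ell_j(a_0)=0$ and $O_k\to\{a_0\}$.

Our basic integrand is

$$L_0(a,b,a',b')=|a|^2+|a'|^2+\Phi(|a'|)+|b|^2+|b'|^2 .$$

Fix $H$ such that $L_0\le H$ whenever $(a,b)\in X$, $|a'|\le1$ and $|b'|\le2$. Let $m_k$ be a sequence of natural numbers which takes every value infinitely often, and put

$$\tau_k=m_k+1,\qquad\epsilon_k=\frac1{4\cosh k}.$$

For the rest of this section fix $k$ and write $\tau=\tau_k$.

The compact convex set $\{a(x):x\in X,\ \ell_k(x)\le1/4\}$ contains $0$ and lies in the open half-space $\{\ell_k<\ell_k(a_k)\}$. Hence it lies in the interior of a large closed ball $\Omega\subset E^\perp$ with $a_k\in\partial\Omega$. Let $A$ be the convex hull of this set and $a_k$. Then $A\cap\partial\Omega=\{a_k\}$.

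Let $\gamma:[0,\tau]\to\partial\Omega$ be a motion with constant positive speed along a great circle, ending at $\gamma(\tau)=a_k$. Take the speed so small that $\gamma$ is injective, stays in $O_k$, and satisfies $|\gamma'|\le1$. Choose $\beta\in C^1[0,\tau]$ with

$$\beta(0)=0,\quad 0<\beta\le1\text{ on }(0,\tau],\quad\beta=1\text{ on }[1,m_k],\quad\beta(\tau)=\epsilon_k,\quad|\beta'|\le2 .$$

Put $z_k=(\gamma(0),0)$ and

$$\Sigma_t=\{(\gamma(t),\beta(t)s,\gamma'(t),\beta'(t)s):s\in B\},\qquad\Sigma=\bigcup_{0\le t\le\tau}\Sigma_t .$$

Let $g$ be the supremum of all affine functions on $R^{2n}$ which are at most $H$ on $\Sigma$ and at most $L_0$ on $\{a\in A\}$. It is convex, lower semicontinuous and nonnegative. It satisfies the same two upper bounds, and $g=\infty$ when $a\notin\Omega$.

The next lemma is where we use the divergence of the logarithmic integral.

**Lemma 6.2.** *Suppose that $v(0)=z_k$ and $\int_0^\tau g(v,v')\,dt<\infty$. Then $v=(\gamma,\beta s)$ on $[0,\tau]$ for a constant $s\in B$, and the integral equals $H\tau$.*

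*Proof.* Write $v=(a(\cdot),b(\cdot))$; then $a(t)\in\Omega$ for all $t$. Let $o$ be the center of $\Omega$, and define the affine functions

$$q_t(a)=\langle\gamma(t)-a,\gamma(t)-o\rangle,\qquad h_t(a,a')=-\langle a',\gamma(t)-o\rangle-\langle a-o,\gamma'(t)\rangle .$$

We have

$$q_t(a)\ge|a-\gamma(t)|^2/2\quad\text{for }a\in\Omega. \tag{6.3}$$

The function $\theta(t)=q_t(a(t))$ is a.c. and nonnegative, with $\theta(0)=0$ and $\theta'(t)=h_t(a(t),a'(t))$. Also, $h_t$ vanishes on all of $\Sigma$, because $\langle\gamma(t)-o,\gamma(\tilde t)-o\rangle$ depends only on $t-\tilde t$.

Fix $t_1<\tau$. By (6.3), $q_t$ has a positive lower bound on $A$, uniformly for $t\le t_1$. Since $\Phi(r)/r$ is nondecreasing,

$$|a'|\le r+r\,\Phi(|a'|)/\Phi(r)\quad\text{for every }r>0.$$

Hence there is $K$ such that

$$h_t\le Kr\,\big(q_t+L_0/\Phi(r)\big)\quad\text{on }\{a\in A\},\quad\text{for }t\le t_1,\ r\ge1 .$$

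Thus the affine function $\Phi(r)\big(h_t/(Kr)-q_t\big)$ is at most $L_0$ on $\{a\in A\}$. It is nonpositive on $\Sigma$, so it is at most $g$ everywhere. For almost every $t\le t_1$ we obtain

$$\theta'\le Kr\,\big(\theta+g(v,v')/\Phi(r)\big)\quad\text{for all }r\ge1 .$$

Where $0<\theta\le1/\Phi(1)$, choose $r=\Phi^{-1}(1/\theta)$. This gives

$$\frac{\theta'}{\theta\,\Phi^{-1}(1/\theta)}\le K\,(1+g(v,v')). \tag{6.4}$$

If $\theta$ did not vanish identically on $[0,t_1]$, there would be an interval $(t',t'']$ on which $0<\theta\le1/\Phi(1)$, with $\theta(t')=0$. By (2.6), the integral of the left side of (6.4) over $[t,t'']$ tends to $\infty$ as $t\downarrow t'$. This is impossible, since the right side is integrable. As $t_1<\tau$ is arbitrary, (6.3) gives $a=\gamma$ on $[0,\tau]$.

Now fix $t<\tau$ and an affine function $\chi$ with $\chi<H$ on $\Sigma_t$. For large $N$, the function $\chi-Nq_t$ is at most $H$ on $\Sigma$, by compactness and the injectivity of $\gamma$. For large $N$ it is also at most $L_0$ on $\{a\in A\}$, because $\chi-L_0$ is bounded above. Therefore $g\ge\chi$ on $\{a=\gamma(t)\}$.

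The set $\Sigma_t$ is compact and convex. Taking the supremum over $\chi$, we find that on $\{a=\gamma(t)\}$ the function $g$ equals $H$ on $\Sigma_t$ and $\infty$ elsewhere. So $(v,v')\in\Sigma_t$ for almost every $t$. It follows that $b/\beta\in B$ and $(b/\beta)'=0$ almost everywhere on $(0,\tau]$. □

**Lemma 6.3.** *For each $K>0$ there is a finite strictly convex function $L_k\ge L_0$ on $R^{2n}$ with the following properties.*

1. *$L_k=L_0$ on $\{a\in A\}$, and $L_k\le H$ on $\Sigma$.*
2. *If $v(0)=z_k$ and $\int_0^\tau L_k(v,v')\,dt\le K$, then for some $s\in B$,*
$$\sup_{[0,\tau]}|v-(\gamma,\beta s)|\le\epsilon_k^3,\qquad\int_0^\tau L_k(v,v')\,dt\ge H\tau-\epsilon_k^3 .$$

*Proof.* The functions $g_N(Z)=\inf_W\{g(W)+N|Z-W|\}$ are finite and convex, and they increase to $g$. Put

$$G_N=\max\{L_0,\ N^{-1}L_0+(1-N^{-1})g_N\}=L_0+(1-N^{-1})(g_N-L_0)^+ .$$

Each $G_N$ is strictly convex, and $G_N$ increases to $\max\{L_0,g\}$. In particular, each $G_N$ has property 1.

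Suppose that property 2 fails for every $G_N$, and let $v_N$ be corresponding counterexamples. They are bounded in $H^1(0,\tau)$. So a subsequence converges weakly and uniformly to some $v$ with $v(0)=z_k$. Lower semicontinuity for each fixed $G_{N_0}$, followed by monotone convergence, gives along this subsequence

$$\int_0^\tau g(v,v')\,dt\le\liminf_N\int_0^\tau G_N(v_N,v_N')\,dt\le K .$$

By Lemma 6.2, $v=(\gamma,\beta s)$ and the left side equals $H\tau$. Hence $v_N$ satisfies both conclusions for large $N$ in the subsequence, a contradiction. □

## 7. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* We proceed in four steps.

*Step 1: the cost after leaving a cap.* For $0\le S\le\infty$ put

$$P_S(a)=\min\Big\{\int_0^S\big(|\alpha|^2+|\alpha'|^2+\Phi(|\alpha'|)\big)dt:\ \alpha(0)=a\Big\}.$$

A minimizer can be taken with values in the segment $[0,a]$, since projection onto this segment increases neither $|\alpha|$ nor $|\alpha'|$.

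Let $e_1$ be the first basis vector of $R^d$. For $S<\infty$, the minimum of $\int_0^S(|w|^2+|w'|^2)\,dt-w_1(S)$ subject to $w(0)=b$ is attained at

$$w(t)=\frac{\cosh(S-t)}{\cosh S}\,b+\frac{\sinh t}{2\cosh S}\,e_1 .$$

Its value is

$$Q_S(b)=|b|^2\tanh S-\frac{b_1}{\cosh S}-\frac{\tanh S}4 . \tag{7.1}$$

For $S=\infty$ we omit the terminal term. Then $w(t)=e^{-t}b$ and $Q_\infty(b)=|b|^2$. In all cases $w$ stays in $B$ if $|b|\le1/2$.

Put $W_S(a,b)=P_S(a)+Q_S(b)$. The functions $P_S$ are convex and satisfy $0\le P_S\le P_\infty<\infty$. Hence there is $C_0$, independent of $S$, which bounds both $|W_S|$ and the Lipschitz constant of $W_S$ on $X$.

*Step 2: the integrand.* For each $k\ge1$ take $L_k$ from Lemma 6.3 with $K=H\tau_k+2C_0$. On $X\times R^n$ define

$$L=\sup_{k\ge0}L_k,\qquad f=L-b_1',$$

and let both functions be $\infty$ elsewhere.

If $x\in X$ and $\ell_k(x)\le1/4$, then $L_k(x,\cdot)=L_0(x,\cdot)$. By Lemma 6.1, for each $x\in X$ this holds for all but finitely many $k$. Thus the supremum is finite and attained at every point of $X\times R^n$. It is lower semicontinuous. It is also strictly convex: at an interior point of a segment, use the strict convexity of a function $L_k$ attaining the supremum there.

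By (6.2), $L(0,\cdot)=L_0(0,\cdot)$. Together with $L\ge L_0$, this gives (2.1), (A1) with $\bar x=0$, and $f(0,y)=O(\Phi(|y|))$. So $f\in\mathcal F(X,\Phi)$, and $L$ is the function associated with $f$ in Section 2. By (6.2) again,

$$L=L_k\quad\text{whenever }(a,b)\in\Gamma_k\times B. \tag{7.2}$$

*Step 3: comparison of costs.* Fix $k$ and $T\in[\tau,\infty]$, where $\tau=\tau_k$, and put $S=T-\tau$. For $v=(a,b)$ starting at $z_k$ let

$$F_T(v)=I^f(0,T,v)=\int_0^TL(v,v')\,dt-b_1(T)\quad(T<\infty),\qquad F_\infty(v)=J(v).$$

Since $L\ge L_k\ge L_0$,

$$F_T(v)\ge\int_0^\tau L_k(v,v')\,dt+W_S(v(\tau)). \tag{7.3}$$

For $\xi\in B$ let $v^\xi$ equal $(\gamma,\beta\xi)$ on $[0,\tau]$, and continue it by the minimizers of Step 1. This function stays in $\Gamma_k\times B$. After time $\tau$ its first component lies in $[0,a_k]\subset A$. So (7.2) and Lemma 6.3 give

$$F_T(v^\xi)\le H\tau+W_S(a_k,\epsilon_k\xi). \tag{7.4}$$

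Take $\xi=0$ and $T=\infty$. The second component of $v^0$ then vanishes identically, so its cost on every interval $[0,T']$ is at most $H\tau_k+C_0$. Hence $z_k\in X_{Cm_k}$, with $C$ independent of $k$.

Now let $v$ be the minimizer of $F_T$. It exists by Tonelli's theorem and is unique by strict convexity. By (7.3) and (7.4),

$$\int_0^\tau L_k(v,v')\,dt\le H\tau+2C_0 .$$

Lemma 6.3 and (7.3) therefore provide $s\in B$ such that, with $C_1=C_0+1$,

$$\sup_{[0,\tau]}|v-(\gamma,\beta s)|\le\epsilon_k^3,\qquad F_T(v)\ge H\tau+W_S(a_k,\epsilon_ks)-C_1\epsilon_k^3. \tag{7.5}$$

Subtracting the second inequality from (7.4), we obtain for every $\xi\in B$

$$0\le F_T(v^\xi)-F_T(v)\le Q_S(\epsilon_k\xi)-Q_S(\epsilon_ks)+C_1\epsilon_k^3. \tag{7.6}$$

*Step 4: finite and infinite horizons select different amplitudes.* If $T=\infty$, then $v=Y^{z_k}$. Taking $\xi=0$ in (7.6) gives

$$|s|^2\le C_1\epsilon_k. \tag{7.7}$$

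If $S\le k$, take $\xi=e_1$. We have $1/\cosh S\ge4\epsilon_k$ and $1-|s|^2\le2(1-s_1)$. So by (7.1),

$$Q_S(\epsilon_ks)-Q_S(\epsilon_ke_1)=\frac{\epsilon_k(1-s_1)}{\cosh S}-\epsilon_k^2(1-|s|^2)\tanh S\ge2\epsilon_k^2(1-s_1).$$

In this case (7.6) gives

$$|s-e_1|^2\le2(1-s_1)\le C_1\epsilon_k. \tag{7.8}$$

Fix $m$ and a finite $T\ge m+1$, and let $k\to\infty$ through the indices with $m_k=m$. Recall that $\beta=1$ on $[1,m]$, and write $\gamma_k$ for the arc belonging to the index $k$. By (7.5), (7.7) and (7.8), uniformly on $[1,m]$,

$$Y^{z_k}(t)=(\gamma_k(t),0)+o(1),\qquad v_{k,T}(t)=(\gamma_k(t),e_1)+o(1).$$

The distance between these points tends to $\rho$. This proves assertion 1.

By (7.1) and (7.6), for every finite $T\ge m+1$ each $v^\xi$ is a $\delta_k$-solution, where $\delta_k=2\epsilon_k+\epsilon_k^2+C_1\epsilon_k^3$. For $t\in[1,m]$, the points $v^\xi(t)=(\gamma_k(t),\xi)$ with $\xi\in B$ form a $d$-dimensional disc of radius $\rho$. This proves assertion 2. □

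*Proof of Theorem 3.3.* Since $X_*=X$ for $f\in\mathcal F(X,\Phi)$, Theorem 3.1 shows that 3 implies 1. Clearly 1 implies 2. If 3 fails, apply Theorem 3.2 with $m=1$. For every $T\ge2$ it gives $z\in X_C$ such that the exact solution of (P) differs from $Y^z$ by more than $\rho/2$ at time $1$. Hence 2 fails. □
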